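# Exact Worst-Case Overlap of Discrete Cosine Transform Locality-Sensitive Hashes with Logarithmic Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Discrete Cosine Transform (DCT) hashing repeats a zero-centered unit vector $d$ times, permutes it at random, applies one transform of length $U$, and keeps $H$ extreme coefficients. We determine its worst-case overlap exponent when $n=U/H\to\infty$, $d\sim\kappa\ln n$, and $H=n^{\gamma+o(1)}$, with $\kappa,\gamma>0$ fixed. For $0\le\rho<1$ we give a Bessel-function formula for a number $\mathcal E(\kappa,\rho)$ with the following property. If $\gamma>\mathcal E-1$, any given pair with cosine at least $\rho$ shares a hash with high probability. If $\gamma<\mathcal E-1$, an explicit pair with cosine $\rho$ shares none, with high probability. The required exponent always exceeds that of Gaussian projections, by $\Theta(1/\kappa)$ for large $\kappa$. It is infinite below an explicit threshold on $\kappa$, which is about $0.50$ at cosine $0.99$. We also prove that no other placement of the copies, and no other orthogonal transform with entries $O(U^{-1/2})$, avoids the logarithmic repetition in this regime.

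**Index Terms—** Discrete Cosine Transform (DCT) hashing, large deviations, Locality-Sensitive Hashing (LSH), lower bounds, random permutations.

## I. INTRODUCTION

Retrieval by hashing finds a gallery item only if the item and the probe have a hash in common. Kafai, Eshghi, and Bhanu [1] build a face index on the DCT hash function of [2]. This function fills a vector of length $U$ with $d=\lfloor U/N\rfloor$ copies of an $N$-dimensional descriptor, permutes the vector, and returns the positions of $H$ extreme DCT coefficients. They justify it by proving that, for fixed $N$ and $U\to\infty$, a fixed number of coefficients become Gaussian. They identify the cost of the length-$U$ transform as the main remaining difficulty.

We ask how far $U$ can be reduced, and what is lost on the way. The limit theorem of [1] does not answer this, because the hash depends on the tails of all $U$ coefficients. Put $n=U/H$, the gallery size at which an average index list has one entry. The extreme coefficients lie about $\sqrt{\ln n}$ standard deviations from zero, while a single input coordinate can contribute only about $\sqrt d$. The critical regime is therefore $d\asymp\ln n$. The parameters used in [1] have $d\approx3\ln n$.

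We solve this regime for near pairs. The worst pair agrees in one large coordinate and differs by a perturbation spread over all the others. We compute its overlap exponent and prove that no pair of the same or greater cosine does worse.

Section II reviews earlier work. Section III states the results, Section IV evaluates the formulas, and Section V concludes. The Appendix contains the proofs. Table I lists the main symbols.

**TABLE I. DEFINITION OF SYMBOLS**

| Symbol | Definition |
|---|---|
| $N,\ U,\ H$ | input dimension, size of hash universe, hashes per input |
| $d,\ n,\ L$ | $\lfloor U/N\rfloor$, $\ U/H$, $\ \ln n$ |
| $\kappa,\ \gamma$ | limits of $d/L$ and $(\ln H)/L$ |
| $\rho$ | cosine threshold, fixed in $[0,1)$ |
| $a,\ b,\ \omega$ | $\sqrt{(1+\rho)/2}$, $\ \sqrt{(1-\rho)/2}$, $\ (1-\rho)/(1+\rho)$ |
| $G(x)$ | hash set of $x$ |
| $I_0,\ I_1$ | modified Bessel functions |

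## II. RELATED WORK AND OUR CONTRIBUTIONS

### A. Related Work

Hashing by extreme Gaussian projections is well understood. It appears as concomitant hashing [2], as the bivariate normal tail hash [1], and as spherical filtering [3], [4]; see [5] for a recent account. In our notation, a pair with cosine $\rho$ has expected Gaussian overlap

$$n^{1+\gamma-2/(1+\rho)+o(1)},\tag{1}$$

so the critical number of hashes is $n^{\omega}$.

Andoni *et al.* [6] analyze the related cross-polytope hash and replace its Gaussian matrix, heuristically, by three randomized Hadamard transforms. Kennedy and Ward [7] obtain a provable fast version by following a fast dimension reduction with a dense Gaussian matrix. Neither analysis covers the single transform of [1].

Sparse inputs are a familiar obstacle for fast projections [8]. Nelson and Nguyen [9] prove sparsity lower bounds for norm-preserving maps, and Smola [10] gives lower bounds for one-bit estimators based on a Walsh transform. Those bounds concern estimation error rather than the positions of extreme coefficients. Davis and Mikosch [11] show that the largest Fourier coefficient of an i.i.d. sequence, under a moment condition, behaves as in the Gaussian case. Our regime is one in which such universality fails. We know of no earlier determination of the worst-case exponent of the DCT hash.

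We use the standard methods of exponential tilting and second moments. Our comparison of a permutation with independent sampling (Lemma 3) adapts an idea of Han and Niles-Weed [12], who expand a permanent and bound elementary symmetric polynomials of centered vectors. The concavity of $I_1/I_0$ is classical [13]. We prove both facts in the form needed.

### B. Contributions

1) For $d\sim\kappa\ln n$ and $H=n^{\gamma+o(1)}$, we find the exact worst-case overlap exponent among pairs with cosine at least $\rho$ (Theorem 1).
2) We show that this exponent is strictly worse than (1) for every finite $\kappa$. We give the leading term of the loss and the exact threshold at which it becomes infinite (Theorem 2).
3) We prove a lower bound for every projection matrix with orthogonal columns of equal length and bounded entries (Theorem 3). Logarithmic repetition is thus necessary for every single flat transform, and it is sufficient for the DCT when $\gamma>\omega$.

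## III. TECHNICAL APPROACH

### A. The DCT Hash Function

An *input* is a unit vector $x\in\mathbb R^N$ that is zero centered, meaning $\sum_i x_i=0$. For $w\in\mathbb R^N$, let $\bar w\in\mathbb R^U$ consist of $d$ copies of $w$ followed by zeros. Let $\Pi$ be a uniform permutation of $\{1,\dots,U\}$. For $0\le k<U$, define

$$c_k(\theta)=\sqrt2\cos\frac{\pi k(2\theta-1)}{2U},\qquad X_k(w)=\frac1{\sqrt{dL}}\sum_{j=1}^U\bar w_j\,c_k(\Pi(j)).$$

For an input $x$ we have $X_0(x)=0$, and the $X_k(x)$ are the coefficients used in [1], up to a common positive factor.

**Definition 1 (Hash Set):** $G(x)$ is the set of indices of the $H$ largest $X_k(x)$, with ties broken arbitrarily.

The smallest coefficients are used in [1]. Negating all inputs exchanges the two conventions.

Theorem 1 concerns the regime

$$n\to\infty,\qquad d/L\to\kappa\in(0,\infty),\qquad H=n^{\gamma+o(1)},\quad\gamma\in(0,\infty).\tag{2}$$

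Here $U$ and $N$ are both $n^{1+\gamma+o(1)}$. Inputs are fixed before $\Pi$ is drawn. *With high probability* (w.h.p.) means with probability tending to one, uniformly over the inputs allowed in the statement.

### B. The Worst-Case Overlap

Define

$$\psi(v)=\kappa\ln I_0\big(v\sqrt{2/\kappa}\big),\qquad J(u)=\sup_{v\ge0}\,[uv-\psi(v)],$$

$$h_*=\min_{\lambda>0}\frac{1+\psi(a\lambda)+b^2\lambda^2/2}{\lambda},\qquad \mathcal E=\mathcal E(\kappa,\rho)=J(h_*/a).\tag{3}$$

The value $\mathcal E=\infty$ is allowed. Let $u_\kappa>0$ solve $J(u_\kappa)=1$.

To construct the extremal pair, let $\xi=(N-1,-1,\dots,-1)/\sqrt{N(N-1)}$. Let $z$ be a unit vector with $z_1=0$ that has $\lfloor(N-1)/2\rfloor$ equal positive entries, their negatives, and zeros elsewhere. Put

$$x_*=a\xi+bz,\qquad y_*=a\xi-bz.$$

These are inputs with cosine exactly $\rho$.

**Theorem 1:** Assume (2), and fix $0\le\rho<1$ and $\varepsilon>0$.

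1) If $\gamma>\mathcal E-1$, then any inputs with $\langle x,y\rangle\ge\rho$ satisfy, w.h.p.,
$$|G(x)\cap G(y)|\ge n^{1+\gamma-\mathcal E-\varepsilon}.$$
2) If $\gamma\ge\mathcal E-1$, then w.h.p. $|G(x_*)\cap G(y_*)|\le n^{1+\gamma-\mathcal E+\varepsilon}$. If $\gamma<\mathcal E-1$, then w.h.p. $G(x_*)\cap G(y_*)=\emptyset$.
3) Any inputs with $\langle x,y\rangle\le\rho$ satisfy, w.h.p.,
$$|G(x)\cap G(y)|\le n^{1+\gamma-u_\kappa^2/(1+\rho)+\varepsilon}.$$

Parts 1 and 2 show that $n^{\mathcal E-1}$ is the critical number of hashes for finding near neighbors in the worst case. Part 3 shows that far pairs do not collide excessively; we do not claim that it is tight.

The later stages of the system in [1] cannot repair a disjoint pair. Common hash suppression only removes index lists, and re-ranking only reorders items that were retrieved.

### C. The Repetition Threshold

**Theorem 2:** Fix $0\le\rho<1$.

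1) For every $\kappa>0$, $\ \mathcal E(\kappa,\rho)>2/(1+\rho)$.
2) As $\kappa\to\infty$, we have $u_\kappa^2=2-1/(2\kappa)+O(\kappa^{-2})$ and
$$\mathcal E=\frac2{1+\rho}+\frac{C(\rho)}\kappa+O(\kappa^{-2}),\qquad C(\rho)=\frac1{(1+\rho)^2}-\frac{1+\rho}8>0.$$
3) $\mathcal E=\infty$ if and only if $\kappa\le\kappa_c(\rho)$, where
$$\frac1{\kappa_c(\rho)}=\max_{t>0}\Big[t-\ln I_0(t)-\frac{\omega t^2}4\Big].\tag{4}$$
As $\rho\to1$, $\ \kappa_c(\rho)\sim4/\ln(1/\omega)$.

Thus, for $\kappa\le\kappa_c(\rho)$, no fixed $\gamma$ gives $x_*$ and $y_*$ a common hash. The threshold decreases only logarithmically as the two inputs approach each other.

### D. Other Transforms and Placements

One might hope to do better with a designed permutation, random signs, or another transform. The next result limits all such changes. It does not assume (2), and it allows $H=1$.

**Theorem 3:** Fix $0\le\rho<1$ and $0<\varepsilon<1$, and suppose $\ell=\ln\min(N,U/H)\to\infty$. Let $M$ be any real $U\times N$ matrix with

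$$M^TM=U\cdot\mathrm{Id},\qquad\max_{k,i}M_{ki}^2\le(1-\varepsilon)\,\omega\ell.$$

Choose coordinates $i\ne j$ uniformly, put $\xi=(\mathbf e_i-\mathbf e_j)/\sqrt2$, and choose $z$ uniformly among the inputs orthogonal to $\xi$. Then $x=a\xi+bz$ and $y=a\xi-bz$ have cosine $\rho$. With probability $1-o(1)$, uniformly in $M$, the $H$ largest entries of $Mx$ and of $My$ occupy disjoint sets of indices.

The law of the pair does not depend on $M$. By averaging, every distribution on such matrices therefore fails, with probability $1-o(1)$, on some fixed pair.

In particular, take $M=\sqrt U\,TS$. Here $T$ is orthogonal with entries of magnitude at most $\beta/\sqrt U$, and $S$ has orthonormal columns with at most $d$ nonzero entries each. Then $M_{ki}^2\le\beta^2d$, so avoiding failure requires

$$d\ge(1-o(1))\,\omega\ell/\beta^2.\tag{5}$$

The DCT hash has this form with $\beta^2=2$, whatever permutation is used.

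## IV. EVALUATION

Table II gives rounded values of the formulas above. They are illustrations and are not used in any proof.

**TABLE II. HASH COUNT EXPONENTS AND THRESHOLDS**

| cosine $\rho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Gaussian exponent $\omega$ | 1 | 0.333 | 0.053 | 0.005 |
| loss coefficient $C(\rho)$ | 0.875 | 0.257 | 0.040 | 0.004 |
| threshold $\kappa_c(\rho)$ | 1.94 | 1.18 | 0.73 | 0.50 |

At cosine $0.99$, Gaussian projections need about $n^{0.005}$ hashes. With $\kappa=0.4$, the DCT hash fails even with $n^{100}$.

The main setting of [1] is $N=2891$, $U=2^{16}$, $H=50$. It gives $d=22$ and $d/L\approx3.06$, which is above $\kappa_c(\rho)$ for every $\rho\ge0$. Our results are asymptotic and worst-case, so they do not contradict the accuracy measured there on face descriptors.

## V. CONCLUSIONS

We determined the worst-case overlap exponent of the DCT hash for near pairs under logarithmic repetition. For fixed $\rho$ and $\gamma>\omega$, a transform of length $O(N\ln n)$ suffices. By (5), no design that repeats the input and applies one flat transform can use a length of smaller order. This bound does not cover compositions of several transforms, such as those in [6], [7].

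Two questions remain open. One is the exact exponent for far pairs. The other is whether a designed placement of the copies can lower the threshold from (4) toward (5).

## APPENDIX

We first fix notation, then prove the theorems, and finally prove the lemmas they use. Except in the proofs of Theorems 2 and 3, asymptotic statements refer to (2).

*Definitions:*

- $\varphi(v)=v\psi'(v)-\psi(v)$, and $\lambda_0>0$ solves $\varphi(\lambda_0)=1$.
- For $w\in\mathbb R^N$, $\ \Lambda(w)=\sum_i\psi(w_i)$ and $\Phi(w)=\sum_i\varphi(w_i)=\langle w,\nabla\Lambda(w)\rangle-\Lambda(w)$.
- For an input $x$, $\ h(x)=\min_{\lambda>0}(1+\Lambda(\lambda x))/\lambda$, with minimizer $\lambda_x$. The minimizer in (3) is $\lambda_*$.
- $Q=\lceil L\rceil$. An index $1\le k<U$ is *generic* if $mk\not\equiv0\pmod{2U}$ for $1\le m\le Q$.
- A pair $(k,k')$ of such indices is *generic* if $mk+m'k'\not\equiv0\pmod{2U}$ for all integers $(m,m')\ne(0,0)$ with $|m|,|m'|\le Q$.

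A linear congruence modulo $2U$ with nonzero coefficient $m$ has at most $|m|$ solutions. Hence at most $Q^2$ nonzero indices are not generic. Each generic $k$ forms a nongeneric pair with $O(Q^3)$ indices $k'$, including $k'=k$.

### A. Proofs of the Theorems

*Proof of Theorem 1:* **Part 1.** We may assume $\mathcal E+\varepsilon\le1+\gamma$. Since $\mathcal E$ is finite, Lemma 1 gives $\delta>0$ with

$$(h_*+3\delta)/a<\sqrt{2\kappa},\qquad J\big((h_*+3\delta)/a\big)\le\mathcal E+\varepsilon/2.$$

For $s,t\ge0$, put

$$F(s,t)=s(h(x)+3\delta)+t(h(y)+3\delta)-\Lambda(sx+ty).$$

With $\bar\sigma=\max(s+t,\lambda_*)$, Lemma 2 gives

$$F(s,t)\le\bar\sigma(h_*+3\delta)-\psi(a\bar\sigma)\le\mathcal E+\varepsilon/2.$$

The middle expression tends to $-\infty$ as $s+t\to\infty$, because $\psi(v)/v\to\sqrt{2\kappa}$. So $F$ attains its maximum at some $(s,t)$. Let $w=sx+ty$.

At the maximum both partial derivatives are nonpositive, and each vanishes if its variable is positive. Therefore

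$$\langle x,\nabla\Lambda(w)\rangle\ge h(x)+3\delta,\qquad\langle y,\nabla\Lambda(w)\rangle\ge h(y)+3\delta,$$

and $\Phi(w)=F(s,t)\le\mathcal E+\varepsilon/2$. Apply Lemma 5 with $\varepsilon/2$. W.h.p., at least $n^{1+\gamma-\mathcal E-\varepsilon}$ indices satisfy both $X_k(x)\ge h(x)+2\delta$ and $X_k(y)\ge h(y)+2\delta$. By Lemma 6, w.h.p. all of them lie in both hash sets.

**Part 2.** The first coordinate of $x_*$ tends to $a$. The others tend to zero uniformly, and their squares sum to $b^2+o(1)$. Hence $\Lambda(\lambda x_*)\to\psi(a\lambda)+b^2\lambda^2/2$ uniformly for $0\le\lambda\le\lambda_0$. By Lemma 1, $h(x_*)\to h_*$. In the same way, $h(y_*)\to h_*$ and $\Lambda(v\xi)\to\psi(v)$ for fixed $v$.

Fix $\delta,v>0$. By Lemma 6, w.h.p. every common hash $k$ is generic and satisfies

$$aX_k(\xi)=\tfrac12\big(X_k(x_*)+X_k(y_*)\big)\ge h_*-\delta.$$

By Lemma 4 and Markov's inequality, the expected number of generic indices satisfying this inequality is at most

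$$n^{1+\gamma-[vh_*/a-\psi(v)]+v\delta/a+o(1)}.$$

Given any $\mathcal E'<\mathcal E$, choose $v$ and then $\delta$ so that this is eventually at most $n^{1+\gamma-\mathcal E'}$. Apply Markov's inequality again. The first claim follows with $\mathcal E'=\mathcal E-\varepsilon/2$, and the second with $1+\gamma<\mathcal E'<\mathcal E$.

**Part 3.** Put $w=u_\kappa(x+y)/(1+\rho)$, so that $\Lambda(w)\le\|w\|^2/2\le u_\kappa^2/(1+\rho)$. By Lemmas 1 and 6, w.h.p. every common hash is generic and has $X_k(w)\ge2u_\kappa(u_\kappa-\delta)/(1+\rho)$. By Lemma 4, the expected number of such indices is at most

$$n^{1+\gamma-(u_\kappa^2-2u_\kappa\delta)/(1+\rho)+o(1)}.$$

Take $\delta$ small and apply Markov's inequality. ∎

*Proof of Theorem 2:* **Part 1.** Assume $\mathcal E<\infty$, and let $u=\psi'(a\lambda_*)$. By Lemma 1,

$$J(u)=1-b^2\lambda_*^2/2,\qquad J'(u)=a\lambda_*,\qquad h_*/a=u+b^2\lambda_*/a.$$

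Also $J''>1$ on $(0,\sqrt{2\kappa})$, since $0<\psi''<1$ on $(0,\infty)$. Taylor's theorem and $\lambda_*^2\ge2$ give

$$\mathcal E>J(u)+b^2\lambda_*^2+\frac{b^4\lambda_*^2}{2a^2}=1+\frac{b^2\lambda_*^2}{2a^2}\ge\frac1{a^2}=\frac2{1+\rho}.$$

**Part 2.** We have $\ln I_0(t)=t^2/4-t^4/64+O(t^6)$. Uniformly for bounded arguments, it follows that

$$\psi(v)=\frac{v^2}2-\frac{v^4}{16\kappa}+O(\kappa^{-2}),\qquad J(u)=\frac{u^2}2+\frac{u^4}{16\kappa}+O(\kappa^{-2}).$$

The first expansion may be differentiated. Thus $\lambda_*=\sqrt2+O(1/\kappa)$ and $h_*=\sqrt2\,(1-a^4/(8\kappa))+O(\kappa^{-2})$. Substitution gives

$$\mathcal E=a^{-2}+\frac{a^{-4}-a^2}{4\kappa}+O(\kappa^{-2}),$$

as claimed. Solving $J(u_\kappa)=1$ gives the expansion of $u_\kappa^2$.

**Part 3.** By Lemma 1, $\mathcal E=\infty$ exactly when $h_*\ge a\sqrt{2\kappa}$. Substituting $\lambda=t\sqrt{\kappa/2}/a$ in (3), this condition becomes

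$$1+\kappa\ln I_0(t)+\kappa\omega t^2/4\ge\kappa t\quad\text{for all }t>0,$$

which is $\kappa\le\kappa_c(\rho)$. Finally, $t-\ln I_0(t)=\frac12\ln(1+t)+O(1)$ on $[0,\infty)$. So the maximum in (4) is $\frac14\ln(1/\omega)+O(1)$. ∎

*Proof of Theorem 3:* Fix $\delta>0$ with $1-3\delta>\sqrt{1-\varepsilon}$. Let $m_k$ be the $k$-th row of $M$, and let $P_0$ project onto the zero-centered vectors. Put

$$s_k^2=\|P_0m_k\|^2/(N-1),\qquad f_k=\langle m_k,\xi\rangle.$$

The average of $s_k^2$ over $k$ is $1$, and $s_k^2\le2\ell$. So at least $\delta U/(2\ell)$ rows have $s_k\ge1-\delta$.

Since $\mathbb E\,\xi\xi^T=P_0/(N-1)$, we have $\mathbb Ef_k^2=s_k^2$. Two applications of Markov's inequality show that, with probability at least $1-2\ell^{-1/2}$, the set

$$K=\{k:\ s_k\ge1-\delta,\ |f_k|\le\ell^{1/4}s_k\}$$

has at least $\delta U/(4\ell)$ elements. Fix such a $\xi$.

Let $P=P_0-\xi\xi^T$, and write $z=g/\|g\|$ with $g$ standard Gaussian in the range of $P$. For $k\in K$,

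$$\|Pm_k\|^2=(N-1)s_k^2-f_k^2=(1-o(1))Ns_k^2.$$

The variables $g_k=\langle g,m_k\rangle/\|Pm_k\|$ are standard normal. Since $MPM^T/U$ is a projection of rank $N-2$, their correlations satisfy

$$\sum_{k,k'\in K}r_{kk'}^2=O\big(\|MPM^T\|_F^2/N^2\big)=O(U^2/N).$$

Let $t=(1-\delta)\sqrt{2\ell}$, $\ q=\Pr[g_k>t]$, and $Y=|\{k\in K:g_k>t\}|$. Then $q\ge e^{-(1-\delta)\ell}$ for large $\ell$. As $Ue^{-\ell}\ge H$, we get $\mathbb EY/H\to\infty$.

Expand the indicator of $(t,\infty)$ in normalized Hermite polynomials. The degree-one coefficient is the normal density at $t$, which is $O(q\sqrt\ell)$. The squares of all the coefficients sum to $q$. Two indicators with underlying correlation $r$ therefore have covariance at most $O(\ell q^2)|r|+qr^2$. By Cauchy–Schwarz and $N\ge e^\ell$,

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\ell^{O(1)}\Big(\frac1{\sqrt N}+\frac1{Nq}\Big)\to0.$$

So, with probability $1-o(1)$, we have $Y\ge H$ and $\|g\|^2=(1+o(1))N$. Each index counted by $Y$ then satisfies

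$$(Mx)_k\ge s_k\big((1-o(1))bt-\ell^{1/4}\big)\ge(1-3\delta)\,b\sqrt{2\ell}.$$

Hence the $H$-th largest entry of $Mx$ is at least this large. By the symmetry $z\mapsto-z$, the same holds for $My$ with probability $1-o(1)$. A common index would thus have

$$af_k=\tfrac12\big((Mx)_k+(My)_k\big)\ge(1-3\delta)\,b\sqrt{2\ell}.$$

But the entry bound gives $af_k\le a\sqrt{2(1-\varepsilon)\omega\ell}=\sqrt{1-\varepsilon}\;b\sqrt{2\ell}$, a contradiction. ∎

### B. The Variational Problem

**Lemma 1:**

1) $\psi$ is even, $\psi''(0)=1$, and $\psi''$ is positive and strictly decreasing on $[0,\infty)$. The ratios $\psi'(v)/v$, $\psi(v)/v^2$, and $\varphi(v)/v^2$ decrease on $(0,\infty)$ from $1$, $\frac12$, and $\frac12$, respectively.
2) On $[0,\infty)$, $\psi'$ increases to $\sqrt{2\kappa}$, $\varphi$ increases to $\infty$, and $J(\psi'(v))=\varphi(v)$. The function $J$ is finite and continuous on $[0,\sqrt{2\kappa})$ and infinite on $[\sqrt{2\kappa},\infty)$.
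3) $\Lambda(w)\ge\psi(\|w\|)$ and $\Phi(w)\ge\varphi(\|w\|)$.
4) For every input $x$, we have $\lambda_x,\lambda_*\in[\sqrt2,\lambda_0]$ and
$$\Phi(\lambda_xx)=1,\qquad h(x)=\langle x,\nabla\Lambda(\lambda_xx)\rangle\ge u_\kappa,$$
$$\varphi(a\lambda_*)+b^2\lambda_*^2/2=1,\qquad h_*=a\psi'(a\lambda_*)+b^2\lambda_*.$$

*Proof:* Let $\eta=I_1/I_0=(\ln I_0)'$. Since $I_0(t)=\mathbb Ee^{t\cos\Theta}$ for a uniform angle $\Theta$, both $\eta$ and $\eta'$ are positive for $t>0$. The Bessel equation gives $\eta'=1-\eta/t-\eta^2$.

Differentiating twice shows that, at any positive zero of $\eta''$,

$$\eta'''=-4\eta\eta'/t-2(\eta')^2<0.$$

But $\eta=t/2-t^3/16+\cdots$, so $\eta''<0$ for small $t>0$. A first positive zero would have $\eta'''\ge0$. Thus $\eta''<0$ throughout, which proves the claims about $\psi''$. The three ratios are the integrals of $\psi''(sv)$ over $s\in[0,1]$ with weights $1$, $1-s$, and $s$. This proves part 1.

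Part 2 follows from $\varphi'(v)=v\psi''(v)$, Legendre duality, and the standard estimates $\ln I_0(t)=t-\frac12\ln(2\pi t)+o(1)$ and $\eta(t)=1-O(1/t)$.

Part 3 follows from part 1, because $|w_i|\le\|w\|$.

For part 4, the derivative of $(1+\Lambda(\lambda x))/\lambda$ is $(\Phi(\lambda x)-1)/\lambda^2$. The function $\Phi(\lambda x)$ is increasing and lies between $\varphi(\lambda)$ and $\lambda^2/2$. The same is true of $\varphi(a\lambda)+b^2\lambda^2/2$. This locates both minimizers and gives the identities. Finally, $h(x)\ge\min_\lambda(1+\psi(\lambda))/\lambda=\psi'(\lambda_0)=u_\kappa$. ∎

The next lemma is the reason that $(x_*,y_*)$ is the worst pair.

**Lemma 2:** Let $x,y$ be inputs with $\langle x,y\rangle\ge\rho$. Let $s,t\ge0$ and $\bar\sigma=\max(s+t,\lambda_*)$. Then

$$s\,h(x)+t\,h(y)-\Lambda(sx+ty)\le\bar\sigma h_*-\psi(a\bar\sigma).$$

*Proof:* At $\bar\sigma=\lambda_*$ the right side equals $1+b^2\lambda_*^2/2>0$, so we may assume $\sigma=s+t>0$. Put $\alpha=s/\sigma$, $\ p=\alpha x+(1-\alpha)y$, and $r=\|p\|$. Then

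$$r^2=1-2\alpha(1-\alpha)(1-\langle x,y\rangle)\ge a^2.$$

Fix $0<\lambda\le\sigma$. By Lemma 1, $v\mapsto\psi(\sqrt v)$ is concave with slope at most $\frac12$. The numbers $\alpha x_i^2+(1-\alpha)y_i^2-p_i^2$ are nonnegative and sum to $1-r^2$. Hence

$$\alpha\Lambda(\lambda x)+(1-\alpha)\Lambda(\lambda y)\le\Lambda(\lambda p)+\lambda^2(1-r^2)/2.\tag{6}$$

Next define the even function

$$f(v)=\frac{\psi(\sigma v)}\sigma-\frac{\psi(\lambda v)}\lambda=\int_\lambda^\sigma\frac{\varphi(\tau v)}{\tau^2}\,d\tau.$$

On $(0,\infty)$, $f$ is nondecreasing and $f(v)/v^2$ is nonincreasing, by Lemma 1. Thus

$$\sum_if(p_i)\ge f(r)\ge f(a).\tag{7}$$

Bound $h(x)$ and $h(y)$ by their defining expressions at $\lambda$. Then (6) and (7) give

$$\frac{s\,h(x)+t\,h(y)-\Lambda(\sigma p)}\sigma\le\frac1\lambda+\frac{\lambda b^2}2+\frac{\psi(a\lambda)}\lambda-\frac{\psi(a\sigma)}\sigma.$$

If $\sigma\ge\lambda_*$, take $\lambda=\lambda_*$. Otherwise take $\lambda=\sigma$. This bounds the left side of the lemma by $1+b^2\sigma^2/2\le1+b^2\lambda_*^2/2$. ∎

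### C. Exponential Moments Under a Permutation

For $w\in\mathbb R^U$, define the norm $\|w\|_+=\|w\|_2+|\sum_jw_j|$.

**Lemma 3:** Let $B=\sum_ru_rv_r^T$ be a real $U\times U$ matrix, with $\nu=\sum_r\|u_r\|_+\|v_r\|_+\le U/(2e^5)$. Then

$$\Big|\mathbb E\prod_{j=1}^U(1+B_{j,\Pi(j)})-1\Big|\le2e^5\nu/U.$$

*Proof:* Let $S_m$ be the elementary symmetric polynomial of degree $m\ge1$. For complex $\zeta$, the inequality $1+s\le e^s$, applied to each $|1+\zeta w_j|^2$, gives

$$\Big|\prod_j(1+\zeta w_j)\Big|\le\exp\Big(|\zeta|\,\Big|\sum_jw_j\Big|+|\zeta|^2\|w\|_2^2/2\Big).$$

For $\|w\|_+=1$, use Cauchy's estimate on $|\zeta|=\sqrt m$. By homogeneity, $|S_m(w)|\le(e^3/m)^{m/2}\|w\|_+^m$ for all $w$.

Let $P_m(w^1,\dots,w^m)=\sum\prod_iw^i_{j_i}$, summed over ordered tuples of distinct indices. With independent uniform signs $\epsilon_i$, polarization gives

$$P_m(w^1,\dots,w^m)=\mathbb E\Big[\epsilon_1\cdots\epsilon_m\,S_m\Big(\sum_i\epsilon_iw^i\Big)\Big].$$

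Scaling each $w^i$ to norm one, we obtain $|P_m|\le(e^3m)^{m/2}\prod_i\|w^i\|_+$.

The degree-$m$ term in the expansion of $\mathbb E\prod_j(1+B_{j,\Pi(j)})$ is

$$\frac{(U-m)!}{m!\,U!}\sum_{r_1,\dots,r_m}P_m(u_{r_1},\dots,u_{r_m})\,P_m(v_{r_1},\dots,v_{r_m}).$$

Since $m!\ge(m/e)^m$ and $U!/(U-m)!\ge(U/e)^m$, its absolute value is at most $(e^5\nu/U)^m$. Sum over $m\ge1$. ∎

**Lemma 4:** Fix $R$. The following hold uniformly over indices and zero-centered $w$ with $\|w\|\le R$.

1) For every $k\ge1$, $\ \mathbb E\,n^{X_k(w)}\le(1+o(1))\,n^{\|w\|^2}$.
2) For generic $k$, $\ \mathbb E\,n^{X_k(w)}=n^{\Lambda(w)+o(1)}$.
3) For a generic pair, $\ \mathbb E\,n^{X_k(w)+X_{k'}(w)}=(1+o(1))\,\mathbb E\,n^{X_k(w)}\,\mathbb E\,n^{X_{k'}(w)}$.

*Proof:* We use the identity

$$\sum_{\theta=1}^U\cos\frac{\pi m(2\theta-1)}{2U}=0\qquad\text{for integers }m\not\equiv0\pmod{2U}.\tag{8}$$

Let $f=c_k$ or $f=c_k+c_{k'}$. Then $f$ has average zero over $\theta$, and $|f|\le3$. Put $\alpha_j=\sqrt{L/d}\,\bar w_j$, so that

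$$\sum_j\alpha_j=0,\qquad\max_j|\alpha_j|=O(1),\qquad\sum_j\alpha_j^2=L\|w\|^2.$$

Let $\mu_j$ be the average of $e^{\alpha_jf(\theta)}$. Then $1\le\mu_j\le1+O(\alpha_j^2)$. The matrix $B_{j\theta}=e^{\alpha_jf(\theta)}/\mu_j-1$ equals $\sum_{r\ge1}u_rv_r^T$, where

$$u_r(j)=\frac{\alpha_j^r}{r!\,\mu_j},\qquad v_r(\theta)=f(\theta)^r-\frac1U\sum_{\theta'}f(\theta')^r.$$

We have $\|v_r\|_+\le3^r\sqrt U$. For $r\ge2$, $\ \|u_r\|_+\le2\|u_r\|_1\le A^rL/r!$ for a constant $A$. For $r=1$, zero centering gives

$$\Big|\sum_ju_1(j)\Big|=\Big|\sum_j\alpha_j(\mu_j^{-1}-1)\Big|=O(L),$$

and $\|u_1\|_2=O(\sqrt L)$. Thus $\nu=O(L\sqrt U)$, and Lemma 3 yields

$$\mathbb E\exp\Big(\sum_j\alpha_jf(\Pi(j))\Big)=(1+o(1))\prod_j\mu_j.\tag{9}$$

For $f=c_k$, Hoeffding's lemma gives $\mu_j\le e^{\alpha_j^2}$. This proves part 1.

In the generic cases, expand the powers of $f$ into cosines and apply (8). The first $Q$ moments of $f$ equal those of a sum of $q$ independent copies of $\sqrt2\cos\Theta$, where $q=1$ or $2$ is the number of terms in $f$. Therefore, for a constant $A'$,

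$$\mu_j=I_0(\sqrt2\alpha_j)^q+O\big(\alpha_j^2\,(A')^Q/Q!\big).$$

The errors sum to $o(1)$, and $I_0\ge1$. So (9) equals $(1+o(1))\prod_jI_0(\sqrt2\alpha_j)^q$. This proves part 3.

Finally, $\prod_jI_0(\sqrt2\alpha_j)$ is exactly $n^{\Lambda(w)}$ with $\kappa$ replaced by $d/L$. The ratio $\psi(v)/v^2$, extended to $v=0$, is jointly continuous in $(v,\kappa)$. The replacement thus changes $\Lambda(w)$ by $o(1)$, which proves part 2. ∎

### D. Counting Extreme Coefficients

**Lemma 5:** Fix $\varepsilon,\delta>0$. Let $x,y$ be inputs, and let $w$ be zero centered with $\Phi(w)\le1+\gamma-\varepsilon$. W.h.p., uniformly in $x,y,w$, at least $n^{1+\gamma-\Phi(w)-\varepsilon}$ indices $k$ satisfy

$$|X_k(v)-\langle v,\nabla\Lambda(w)\rangle|\le\delta\qquad\text{for all }v\in\{x,y,w\}.\tag{10}$$

*Proof:* We may assume $\delta\le\varepsilon/2$. By Lemma 1, the norms of $x,y,w$ are at most a constant $R$. For generic $k$, let $A_k$ be the event (10), and put

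$$W_k=\frac{n^{X_k(w)}}{\mathbb E\,n^{X_k(w)}},\qquad Z=\sum_{k\text{ generic}}W_k\mathbf 1_{A_k}.$$

Since $\psi''\le1$, for $v\in\{x,y,w\}$ we have

$$\Lambda(w\pm\zeta v)\le\Lambda(w)\pm\zeta\langle v,\nabla\Lambda(w)\rangle+\zeta^2R^2/2.$$

Take $\zeta=\delta/R^2$. Apply Markov's inequality under the weight $W_k$, together with Lemma 4, to each of the six ways in which (10) can fail. This gives

$$\mathbb E[W_k\mathbf 1_{A_k^c}]\le6n^{-\delta^2/(2R^2)+o(1)}.$$

Hence $\mathbb EZ=(1-o(1))U$.

On $A_k$ we have $W_k\le n^{\Phi(w)+\delta+o(1)}$. A generic pair contributes at most $1+o(1)$ to $\mathbb EZ^2$, by Lemma 4. Each of the $O(UQ^3)$ remaining pairs contributes at most $n^{\Phi(w)+\delta+o(1)}$. Since $\Phi(w)+\delta\le1+\gamma-\varepsilon/2$, it follows that $\mathbb EZ^2\le(1+o(1))U^2$.

By Chebyshev's inequality, $Z\ge U/2$ w.h.p. Dividing by the bound on $W_k$ gives the claim. ∎

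**Lemma 6:** Fix $\delta>0$ and let $x$ be an input. W.h.p., the $H$-th largest of the $X_k(x)$ is within $\delta$ of $h(x)$, and every index in $G(x)$ is generic.

*Proof:* We may assume $\delta<\min(1,u_\kappa/2)$. Lemma 4, part 1, with $w=u_\kappa x/4$ gives

$$\Pr[X_k(x)\ge u_\kappa/2]\le(1+o(1))\,n^{-u_\kappa^2/16}\qquad(k\ge1).$$

Also $X_0(x)=0$. So w.h.p. no nongeneric index reaches $u_\kappa/2$, which is less than $h(x)-\delta$.

By Lemma 4, part 2, the expected number of generic $k$ with $X_k(x)\ge h(x)+\delta$ is at most

$$U\,n^{\Lambda(\lambda_xx)-\lambda_x(h(x)+\delta)+o(1)}=H\,n^{-\lambda_x\delta+o(1)}=o(H).$$

This gives the upper bound.

For the lower bound, take $w=(\lambda_x-\delta/2)x$. For $\lambda\in[\lambda_x-\delta/2,\lambda_x]$, Lemma 1 gives

$$\frac d{d\lambda}\langle x,\nabla\Lambda(\lambda x)\rangle\le1,\qquad\frac d{d\lambda}\Phi(\lambda x)=\lambda\sum_ix_i^2\psi''(\lambda x_i)\ge\frac{\psi''(\lambda_0)}2.$$

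Thus $\langle x,\nabla\Lambda(w)\rangle\ge h(x)-\delta/2$ and $\Phi(w)\le1-c$, where $c=\delta\psi''(\lambda_0)/4$. Apply Lemma 5 with $y=x$ and parameters $c/2$ and $\delta/2$. W.h.p., at least $n^{\gamma+c/2}>H$ indices have $X_k(x)\ge h(x)-\delta$. This gives the lower bound and excludes nongeneric indices from $G(x)$. ∎
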